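\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}

\begin{document}

\title[Signal recovery for penalized Euclidean distance regression]
{A Short Proof of Signal Recovery for Penalized Euclidean Distance Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the signal recovery theorem of Vasiliu, Dey and
Dryden for regression with a Euclidean distance loss and a geometric mean
penalty. One chain of four elementary inequalities bounds the error by the
penalty of the true parameter, for every design matrix. The theorem follows,
with its stated constant, by evaluating the compatibility ratio at one vector.
No decomposition of the error along the support is needed. We also show that
the original compatibility assumption cannot hold as written. The proof does
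not rely on this defect, since it works under a weaker assumption that can be
satisfied.
\end{abstract}

\keywords{Euclidean distance; Oracle inequality; Penalty bound; Restricted
eigenvalue; Square Root Lasso.}

\maketitle

\section{Introduction}
When a linear model has more predictors than observations, it is usually fitted
with a penalty. For the Lasso \citep{Tibshirani}, the theoretical penalty level
depends on the unknown noise standard deviation. The Square Root Lasso
\citep{Belloni} removes this dependence by leaving the residual norm unsquared.
\citet{VDD}, henceforth VDD, combine the same loss with the geometric mean of
the $\ell_1$ and $\ell_2$ norms. Their main result, Theorem~2 of the arXiv text
to which we refer throughout, bounds the prediction and estimation errors in
terms of two restricted eigenvalues.

Two kinds of argument are common for such bounds. The first splits the error
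along the true support and shows that it lies in a cone \citep{Bickel}. It was
adapted to the unsquared loss by \citet{Belloni} and extended to weakly
decomposable norms by \citet{Stucky}. VDD take this route. They derive a
cone-type condition, estimate the change in the loss from both sides, and bound
each term of a quadratic identity by a restricted eigenvalue. The second kind
gives \emph{slow rate} or \emph{penalty} bounds, which involve the penalty of
the true parameter and hold for every design; see \citet[Chapter~6]{BvdG} and
\citet{Lederer}.

Our observation is that the theorem of VDD is a consequence of a bound of the
second, easier kind. The denominator of their restricted eigenvalue already
contains a multiple of an upper bound for the true penalty. The support
decomposition, the cone-type condition and the two-sided estimate can therefore
all be dropped.

The individual inequalities we use are standard. The linear lower bound for the
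loss and the expansion of its square come from \citet{Belloni} and are also used
by VDD. Our use of the triangle inequality is the usual one in slow rate proofs.
The closest computations we know are those of \citet[Lemma~1.4.1]{vdG} and
\citet[Lemma~4 of the arXiv version]{Stucky}, which control the residual norm
when the penalty is a norm. Proofs are collected in the Appendix. Its first two
proofs form the whole argument for the theorem, and they quote no earlier
result.

\section{Penalized Euclidean distance}
\subsection{Notation}
Let $Y=X\beta^*+\sigma\epsilon$, where $X$ is an $n\times p$ matrix, $\sigma>0$
and $\epsilon\neq0$. The true parameter $\beta^*$ has $p^*\geq1$ non-zero
entries and Euclidean norm $M^*=\|\beta^*\|$. For $w\in\mathbb R^p$, the parts
of $w$ on and off the support of $\beta^*$ are written $w^*$ and $w^{*c}$, and
$\|w\|_X=\|Xw\|$. Fix $c>1$ and put
\[
\bar c=\frac{c+1}{c-1},\qquad
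S=\frac{\|X^T\epsilon\|_\infty}{\|\epsilon\|},\qquad
L(\beta)=\|Y-X\beta\|.
\]
VDD standardize the data and take $\epsilon$ to be Gaussian. Neither assumption
is needed for Theorems \ref{pen} and \ref{main}.

\subsection{The objective function}
For $\lambda>0$, let $\hat\beta$ be any minimizer of
\[
L_{PED}(\lambda,\beta)=L(\beta)+\lambda\|\beta\|_{(1,2)},\qquad
\|\beta\|_{(1,2)}=(\|\beta\|\,\|\beta\|_1)^{1/2},
\]
and let $u=\hat\beta-\beta^*$. We abbreviate
\[
P=\lambda\|\beta^*\|_{(1,2)},\qquad
\hat P=\lambda\|\hat\beta\|_{(1,2)},\qquad
\mu=\frac{\lambda}{\sqrt[4]{p}},\qquad
A=\sqrt[4]{p}\,\sqrt[4]{p^*}\,M^*.
\]
A vector with at most $m$ non-zero entries satisfies
$\|\beta\|_1\leq\sqrt m\,\|\beta\|$. Taking $m=p$ and $m=p^*$ gives
\begin{equation}\label{compare}
\mu\|\beta\|_1\leq\lambda\|\beta\|_{(1,2)}\quad\text{for all }\beta,
\qquad\text{and}\qquad P\leq\mu A.
\end{equation}

The two theorems use nothing else about the penalty. This matters because,
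contrary to Lemma~1 of VDD, the penalty is not in general a norm. In
$\mathbb R^{82}$, take $x=(1,0,\ldots,0)$ and
$y=(0,\frac1{81},\ldots,\frac1{81})$. Then
$\|x\|_{(1,2)}+\|y\|_{(1,2)}=4/3$, while $\|x+y\|_{(1,2)}>\sqrt2$. The general
theorems of \citet{Stucky} and \citet{Lederer} therefore do not cover it.

\section{Theoretical Results}
\subsection{A penalty bound}
The first result makes no assumption on the design.

\begin{theorem}\label{pen}
If $\lambda\geq c\sqrt[4]{p}\,S$, then
\begin{equation}\label{penbound}
\mu\|u\|_1\leq\frac{2c}{c-1}\,P
\qquad\text{and}\qquad
\|u\|_X^2\leq P^2+2\bar c\,P\,L(\beta^*).
\end{equation}
\end{theorem}

For example, under this condition the mean squared prediction error
$\|u\|_X^2/n$ tends to zero in probability whenever $L(\beta^*)=O_p(\sqrt n)$
and $P=o(\sqrt n)$.

\subsection{Oracle Property}
Consider the set and the two ratios
\begin{gather*}
\Delta=\Big\{w\neq0:\ \|w^{*c}\|_1\leq\bar c\,\|w^*\|_1+\frac{c}{c-1}A\Big\},\\
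K(w)=\Big(1-\frac1c\Big)\frac{\sqrt{p^*}\,\|w\|_X}{2\|w^*\|_1+A},
\qquad
\bar K(w)=\frac{\|w\|_X}{\sqrt n\,\|w\|}.
\end{gather*}
The restricted eigenvalues $k^*_{\bar c}$ and $\bar k^*_{\bar c}$ of VDD are the
infima of $K$ and $\bar K$ over $\Delta$, and VDD assume that both are bounded
away from zero.

The level $\alpha\in(0,1)$ enters their theorem through the choice
$\lambda=c\sqrt[4]{p}\,\Phi^{-1}(1-\alpha/(2p))/\sqrt n$, where $\Phi$ is the
standard normal distribution function. This choice is made just before their
statement and is substituted in their proof. Since $1-\Phi(z)\leq e^{-z^2/2}$
for $z\geq0$, it does not exceed
\[
\lambda_\alpha=c\sqrt[4]{p}\,\sqrt{2\log(2p/\alpha)/n}.
\]
Their theorem is thus the case $k=k^*_{\bar c}$, $\bar k=\bar k^*_{\bar c}$ of
the following.

\begin{theorem}[Signal Recovery]\label{main}
Let $0<\rho<1$ and $0<\lambda\leq\lambda_\alpha$. Let $k,\bar k>0$ be lower
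bounds for $K,\bar K$ on $\Delta$, or merely at the single point $u/3$ when
$u\neq0$. If
\[
c\sqrt[4]{p}\,S\ \leq\ \lambda\ \leq\ \frac{\rho\sqrt[4]{p}\,k}{\sqrt{p^*}},
\]
then
\begin{equation}\label{I1}
(1-\rho^2)\|u\|_X\leq
\frac{2c\sqrt{p^*\log(2p/\alpha)}\;L(\beta^*)}{k\sqrt n}
\end{equation}
and
\begin{equation}\label{I2}
\bar k\,\|\hat\beta-\beta^*\|\leq
\frac{2c}{k}\cdot\frac{\sqrt{p^*\log(2p/\alpha)}\;L(\beta^*)}{(1-\rho^2)\,n}.
\end{equation}
In particular, suppose that the hypotheses hold with probability tending to one
as $n\to\infty$, with $c,\rho$ fixed and $k,\bar k$ bounded away from zero. If
$L(\beta^*)=O_p(\sqrt n)$ and $p^*\log(2p/\alpha)/n\to0$, then
$\|\hat\beta-\beta^*\|\to0$ in probability.
\end{theorem}

Minimality is used only through
$L_{PED}(\lambda,\hat\beta)\leq L_{PED}(\lambda,\beta^*)$, so both theorems hold
for every $\hat\beta$ with that property.

As in VDD, the condition $\lambda\geq c\sqrt[4]{p}\,S$ is a hypothesis of the
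theorem. For standard Gaussian noise and columns of unit length,
$\lambda=\lambda_\alpha$ satisfies it with probability at least $1-\alpha$. This
follows from a union bound over $2p$ spherical caps, since
$\Pr(x^T\epsilon\geq t\|\epsilon\|)\leq e^{-nt^2/2}$ for every unit vector $x$
and $t\geq0$ \citep[Lemma~2.2]{Ball}.

\subsection{The compatibility conditions}
This subsection is not needed for the proof of Theorem~\ref{main}. It explains
why we allow a hypothesis at a single point.

\begin{result}\label{zero}
For every design, $k^*_{\bar c}=0$. If $p>n$, then also $\bar k^*_{\bar c}=0$.
\end{result}

Read literally, the theorem of VDD is therefore vacuous, and a proof is
informative only if it uses less than the stated assumption. The argument of VDD
uses $K$ at the point $u$ and arrives at (\ref{atu}) below. It relies on the
estimate $|L(\hat\beta)-L(\beta^*)|\leq\mu\|u\|_1/c$, of which only the lower
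bound on $L(\hat\beta)-L(\beta^*)$ is established there. Changing one term in
our chain proves this version as well.

\begin{result}\label{point}
In Theorem~\ref{main}, replace the assumption on $k$ by $0<k\leq K(u)$. Then
\begin{equation}\label{atu}
(1-\rho^2)\|u\|_X\leq\frac{2\lambda\sqrt{p^*}}{\sqrt[4]{p}\,k}\,L(\beta^*).
\end{equation}
\end{result}

Substituting $\lambda\leq\lambda_\alpha$ in (\ref{atu}) gives the conclusions of
Theorem~\ref{main} with $2\sqrt2\,c$ in place of $2c$. The factor $\sqrt2$ is
omitted at the corresponding step in VDD. Evaluating $K$ at $u/3$ is what
secures their printed constant.

The degeneracy in Result~\ref{zero} is caused by the term $A$. The next lower
bound shows that this term cannot simply be deleted.

\begin{result}\label{lower}
If $X$ has orthonormal columns and $\lambda\geq c\sqrt[4]{p}\,S$, then
\[
\|u\|_X\geq m:=\min\Big\{M^*,\ \Big(1-\frac1c\Big)
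\frac{\lambda L(\beta^*)}{1+\lambda}\Big\}.
\]
\end{result}

To apply it, take orthonormal columns, standard Gaussian noise, $p^*=1$ and
$M^*=\gamma\sigma\sqrt n$, with $0<\gamma<\rho(1-1/c)^2/10$. Fix $\alpha$ and
$\gamma$, and let $p\to\infty$ with $p<n$, so that
$\lambda=\lambda_\alpha\to0$. With probability at least $1-\alpha-o(1)$,
Result~\ref{lower} applies and $m\geq(1-1/c)\lambda L(\beta^*)/2$. Hence
$\|u\|_X$ is at least of order $\sigma\sqrt[4]{p}\sqrt{\log p}$. If $A$ were
deleted from $\Delta$ and $K$, the infimum of $K$ would be $(1-1/c)/2$, and
(\ref{I1}) would wrongly give $\|u\|_X=O(\sigma\sqrt{\log p})$.

The same example shows that the finite-sample hypotheses of Theorem~\ref{main}
can be met. Take $k=K(u/3)$ and $\bar k=n^{-1/2}$. Since
$\|u^*\|_1\leq\|u\|_X$ and $m\leq M^*$, we have
\[
\rho\sqrt[4]{p}\,k\geq\rho\Big(1-\frac1c\Big)\frac{m}{5M^*}
\geq\lambda\,\frac{\rho(1-1/c)^2L(\beta^*)}{10M^*}\geq\lambda
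\]
with probability at least $1-\alpha-o(1)$. These constants are not asserted to
stay away from zero. In the last part of Theorem~\ref{main} that remains an
assumption, as it is in VDD.

\section*{Appendix A: Proofs}
Throughout, $L=L(\beta^*)=\sigma\|\epsilon\|$ and
$\hat L=L(\hat\beta)=\|\sigma\epsilon-Xu\|$.

\begin{proof}[Proof of Theorem~\ref{pen}]
Let $a=\epsilon^TXu/\|\epsilon\|$ be the component of $Xu$ along the noise. The
component of the residual along the noise is $L-a$, so $\hat L\geq L-a$.
Minimality gives $\hat L+\hat P\leq L+P$. Therefore
\begin{equation}\label{chain}
ca\ \leq\ \mu\|u\|_1\ \leq\ P+\hat P\ \leq\ 2P+L-\hat L\ \leq\ 2P+a.
\end{equation}
The first step is H\"older's inequality with $cS\leq\mu$, and the second is the
triangle inequality with (\ref{compare}). Comparing the two ends gives
$a\leq2P/(c-1)$. Putting this back into (\ref{chain}) gives the first bound.
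For the second, expand $\hat L^2$ and use $\hat L\leq L+P$:
\begin{equation}\label{square}
\|u\|_X^2=\hat L^2-L^2+2La\leq P^2+2L(P+a)\leq P^2+2\bar c\,PL.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume $u\neq0$. By (\ref{penbound}) and $P\leq\mu A$, we have
$\|u/3\|_1\leq cA/(c-1)$, so $u/3\in\Delta$. Under either form of the
hypothesis, then,
\[
0<k\leq K(u/3)\leq\Big(1-\frac1c\Big)\frac{\sqrt{p^*}\,\|u\|_X}{3A}.
\]
Put $r=\mu\sqrt{p^*}/k\leq\rho$. The last display gives $\|u\|_X>0$ and
$P\leq\mu A\leq\frac13(1-\frac1c)\,r\|u\|_X$. Substitute this in
(\ref{penbound}) and divide by $\|u\|_X$:
\[
(1-\rho^2)\|u\|_X\leq\frac23\Big(1+\frac1c\Big)rL\leq\sqrt2\,rL.
\]
Since $\mu\leq c\sqrt{2\log(2p/\alpha)/n}$, this proves (\ref{I1}). Next,
$\bar k\leq\bar K(u/3)$ says that $\bar k\|u\|\leq\|u\|_X/\sqrt n$, which gives
(\ref{I2}). Under the asymptotic assumptions, the right side of (\ref{I2}) is
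$O_p\big(\sqrt{p^*\log(2p/\alpha)/n}\big)=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Result~\ref{zero}]
Since $A>0$, the set $\Delta$ contains every sufficiently small non-zero vector,
and $K(w)\leq\sqrt{p^*}\|w\|_X/A\to0$ as $w\to0$. If $p>n$, some of these
vectors lie in the kernel of $X$, where $\bar K$ vanishes.
\end{proof}

\begin{proof}[Proof of Result~\ref{point}]
With $r$ as above, the hypothesis and (\ref{compare}) give
\[
P+\mu\|u^*\|_1\leq(1-1/c)\,r\|u\|_X.
\]
In the second step of (\ref{chain}), use
$\|u\|_1\leq\|u^*\|_1+\|\hat\beta\|_1$ instead. The chain becomes
$ca\leq\mu\|u^*\|_1+P+a$, so $a\leq r\|u\|_X/c$. Thus both $P$ and $P+a$ are at
most $r\|u\|_X$. The first inequality in (\ref{square}) now gives
$\|u\|_X^2\leq\rho^2\|u\|_X^2+2rL\|u\|_X$, and (\ref{atu}) follows.
\end{proof}

\begin{proof}[Proof of Result~\ref{lower}]
If $\hat\beta=0$ then $\|u\|_X=M^*$, and if $\hat L=0$ then $\|u\|_X=L$.
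Otherwise $t\mapsto L_{PED}(\lambda,t\hat\beta)$ has derivative zero at $t=1$,
so
\[
\hat P\hat L=(\sigma\epsilon-Xu)^TX\hat\beta
\leq LS\|\hat\beta\|_1+\|u\|_X\|\hat\beta\|
\leq\hat P\Big(\frac Lc+\frac{\|u\|_X}{\lambda}\Big).
\]
The last step uses $cS\leq\mu$, (\ref{compare}) and
$\|\hat\beta\|\leq\|\hat\beta\|_{(1,2)}$. Divide by $\hat P$ and use
$\hat L\geq L-\|u\|_X$ to obtain $(1-1/c)L\leq(1+1/\lambda)\|u\|_X$.
\end{proof}

\end{document}
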